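# An Exact Algorithm for a Bottleneck Traveling Salesman Problem with Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A furnace has to treat $n$ jobs. Job $i$ starts at temperature $\beta_i$ and ends at temperature $\alpha_i$. Between jobs, heating costs $f(x)\ge0$ per degree at temperature $x$ and cooling costs $g(x)\ge0$. Finding a cyclic order whose most expensive changeover is cheapest is the bottleneck traveling salesman problem of Gilmore and Gomory. It is NP-hard, and Kao and Sanghi gave an $O(n\log n)$ time approximation algorithm. In their application to NMR spectroscopy, the coordinates are measurements with errors.

We ask whether the hardness survives such errors. Fix $f$, $g$ and the $\alpha_i$ arbitrarily. Let the $\beta_i$ be independent with densities $p_i$, and put $\phi=\int\max_i p_i$. We give a deterministic algorithm that always returns an optimal tour. Counting each comparison and distance evaluation as one step, its expected running time is $O(n\log n)+2^{O(\phi)}$. In particular, if arbitrary values $\beta_i\in[0,1]$ receive independent Gaussian errors of standard deviation $K/\log n$, for a suitable absolute constant $K$, then an optimal tour is found in expected time $O(n\log n)$.

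## 1 Introduction

Let cities $1,\dots,n$, with $n\ge2$, have real coordinates $(\alpha_i,\beta_i)$. Traveling from city $i$ to city $j$ costs $c(\alpha_i,\beta_j)$, where

$$c(a,b)=\begin{cases}\int_a^b f(x)\,dx&\text{if } b\ge a,\\[2pt] \int_b^a g(x)\,dx&\text{if } b<a,\end{cases}$$

and $f,g\ge0$ are locally integrable. Gilmore and Gomory [8] minimized the total cost of a tour in polynomial time. We study the other objective that they proposed.

**Problem 1** (GG-BTSP).
INPUT: *Pairs $(\alpha_1,\beta_1),\dots,(\alpha_n,\beta_n)$.*
OUTPUT: *A tour of the cities whose most expensive move is as cheap as possible.*

**Problem 2** (Noisy GG-BTSP).
INPUT: *An instance of GG-BTSP in which $f$, $g$ and $\alpha_1,\dots,\alpha_n$ are fixed first, and $\beta_1,\dots,\beta_n$ are then drawn independently from arbitrary densities $p_1,\dots,p_n$.*
OUTPUT: *An optimal tour for the instance drawn.*

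The algorithm is not told the densities. The *sharpness* of the input is

$$\phi=\int_{\mathbb R}\max_i p_i(x)\,dx .$$

Always $1\le\phi\le n$, and less noise means greater sharpness. Problem 2 is a form of smoothed analysis [12], in the style of the bounded-density model of Beier and Vöcking [1]. A comparison or an evaluation of $c$ counts as one step.

**Results** GG-BTSP is NP-hard, even for $f=g=1$ [13]. Kao and Sanghi [10] approximate it within $2+\gamma$ in $O(n\log n)$ time when $1/\gamma\le f/g\le\gamma$. Probabilistic results are known for related problems with the total cost objective. Subtour patching is asymptotically optimal on certain permuted Monge matrices [6], and there is an almost surely exact heuristic for the stacker crane problem on trees with random requests [5]. An exact algorithm with polynomial expected time has been announced for random asymmetric cost matrices [16]. We know of no such result for GG-BTSP, even with identically distributed coordinates.

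We solve Noisy GG-BTSP exactly in expected time $O(n\log n)+2^{O(\phi)}$ (Theorems 1 and 2). The constants are absolute, and no relation between $f$ and $g$ is assumed. This gives the following expected running times:

1. $O(n\log n)$ when $\phi\le c_0\log n$, for an absolute constant $c_0>0$.
2. Polynomial when the $p_i$ are supported on $[0,1]$ and bounded by $O(\log n)$.
3. $O(n\log n)+2^{O(1/\nu)}$ when the $\beta_i$ are Gaussian with arbitrary means in $[0,1]$ and standard deviation $\nu$. Here $\phi\le1+1/(\nu\sqrt{2\pi})$.

The constants in our proofs are large, and we have not optimized them.

The main reason for the bound is that linear time after sorting reduces the input to a bottleneck TSP on $O(\phi+\log n)$ cities, with an exponential tail on this number. Consequently, a subexponential algorithm for directed Hamiltonicity, as recently announced in [14, 15], improves the term $2^{O(\phi)}$ to $2^{\delta\phi}$ for every $\delta>0$ (Theorem 3). Theorem 2 does not use these announcements. In the other direction, polynomial expected time cannot extend to $\phi\le n^\delta$ for any $\delta>0$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 4).

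**Paper Layout** Section 2 describes applications. Section 3 develops the structure of optimal tours and defines critical links and components. Sections 4 and 5 bound their numbers. Section 6 gives the algorithm, and Section 7 examines the dependence on $\phi$.

## 2 Applications

Kao and Sanghi [10] use GG-BTSP to reconstruct an order from inaccurate adjacency reports. Each object reports its own label $\alpha_i$ and the label $\beta_i$ of its successor. In NMR spectroscopy the labels are chemical shifts. Suppose that the true labels lie in $[0,1]$ and that all reports carry independent Gaussian errors of standard deviation $\nu$. Conditioning on the $\alpha_i$ gives an instance of Problem 2. Thus, for any true labels and any true order, an order with the smallest maximum discrepancy is found in expected time $O(n\log n)+2^{O(1/\nu)}$. This order need not be the true one.

Proteins call for a linear order. If the first city $u$ and the last city $v$ are known, replace them by one city $(\alpha_u,\beta_v)$. This preserves independence and does not increase $\phi$. If they are unknown, trying all pairs takes expected time $O(n^3\log n)+2^{O(\phi)}$.

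## 3 Preliminaries

Nothing in this section is random. Lemmas 1 through 4 restate the theory of subtour patching with pyramidal tours [2, 3, 8, 9]; see also [10, Section 4]. We include short proofs in the form we need.

### 3.1 Notations

Number the cities so that $\alpha_1\le\dots\le\alpha_n$. Let $b_1\le\dots\le b_n$ be the sorted $\beta$-values. Let $\rho$ be the rank permutation of $[n]=\{1,\dots,n\}$, so that $\beta_i=b_{\rho(i)}$. Write $c_{ij}=c(\alpha_i,b_j)$ and $c_D=\max_i c_{ii}$.

Let $c^+(a,b)$ equal $c(a,b)$ if $b\ge a$ and $0$ otherwise, and put $c^-=c-c^+$. Then $c=\max\{c^+,c^-\}$. The function $c^+$ is continuous, nonincreasing in $a$ and nondecreasing in $b$. The function $c^-$ has the opposite monotonicity.

An *assignment* is a permutation $\sigma$ of $[n]$, with $\operatorname{cost}(\sigma)=\max_i c_{i,\sigma(i)}$. It sends city $i$ to city $\rho^{-1}\sigma(i)$. It is a *tour* if $\rho^{-1}\sigma$ is a single cycle. The optimal cost of a tour is $c_{\rm OPT}$.

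### 3.2 Concepts

**Links and Runs** For $1\le\ell<n$, *link* $\ell$ joins the points $\ell$ and $\ell+1$. A set $\Lambda$ of links partitions $[n]$ into intervals, called its *runs*.

**Exchange Graph** The *exchange graph* $\mathcal X$ has the cycles of $\rho$ as vertices and the links as edges. Up to loops, it is the graph of that name in [10].

**Pyramidal Assignments** Given $\Lambda$ and a coloring $\chi:[n]\to\{+,-\}$, define $\sigma_{\Lambda,\chi}$ as follows. It fixes each one-point run. On a run $[p,q]$ with $p<q$, it is the cycle that ascends from $p$ to $q$ through the interior points colored $+$ and then descends to $p$ through those colored $-$.

**Safe and Critical Links** Link $\ell$ is *safe* if $2\le\ell\le n-2$ and

$$c_{\ell-1,\ell+2}\le c_D,\qquad c_{\ell+2,\ell-1}\le c_D .$$

Every other link is *critical*. Let $r$ be the number of critical links.

**Segments and Components** The $r+1$ runs of the set of safe links are *segments*. A *component* is a connected component of the graph on $[n]$ formed by the safe links and the pairs $\{i,\rho(i)\}$. It is a $\rho$-invariant union of segments. Let $k$ be the number of components.

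### 3.3 Lemmas

**Lemma 1.**
1. *Every assignment costs at least $c_D$.*
2. *If $i\le p\le q\le j$, then $c_{pq}\le\max\{c_{ij},c_D\}$ and $c_{qp}\le\max\{c_{ji},c_D\}$.*

*Proof.* Statement 1: For each $p$, some $i\le p$ has $\sigma(i)\ge p$, so $c^+_{pp}\le c^+_{i,\sigma(i)}$. Likewise some $i\ge p$ has $\sigma(i)\le p$, which bounds $c^-_{pp}$.

Statement 2: We have $c^+_{pq}\le c^+_{ij}$ and $c^-_{pq}\le c^-_{pp}$. The second inequality is symmetric. □

**Lemma 2.** *Let $B\ge c_D$. Then $\operatorname{cost}(\sigma_{\Lambda,\chi})\le B$ if and only if every interval $[i,j]$ with $i<j$ inside a run satisfies the following:*

- *if all its interior points have color $-$, then $c_{ij}\le B$;*
- *if all its interior points have color $+$, then $c_{ji}\le B$.*

*In particular, deleting links from $\Lambda$ does not increase the cost.*

*Proof.* Each ascending step of $\sigma_{\Lambda,\chi}$ spans an interval of the first kind, and each interval of the first kind lies within an ascending step. The same holds for descending steps and the second kind. Apply Lemma 1(2). □

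**Lemma 3.** *If $T$ is a spanning tree of $\mathcal X$, then $\sigma_{T,\chi}$ is a tour for every $\chi$.*

*Proof.* Multiply $\rho^{-1}$ by the cycles of $\sigma_{T,\chi}$, one at a time. Since $T$ is acyclic, the points of the next run lie in distinct cycles of the current product. The multiplication merges exactly these cycles. Since $T$ is spanning, one cycle remains at the end. □

**Lemma 4.** *From any assignment $\sigma$ one can compute, in polynomial time, $\Lambda$ and $\chi$ such that:*

1. *$\operatorname{cost}(\sigma_{\Lambda,\chi})\le\operatorname{cost}(\sigma)$;*
2. *$i$ and $\sigma(i)$ always lie in the same run of $\Lambda$;*
3. *$\sigma([1,\ell])\ne[1,\ell]$ for every $\ell\in\Lambda$.*

*If $\sigma$ is a tour, then $\Lambda$ contains a spanning tree of $\mathcal X$.*

*Proof.* Place token $i$ at position $i$. Move each token $i$ to position $\sigma(i)$ by swapping adjacent tokens whose destinations are out of order. No pair is swapped twice, so in each swap the smaller token moves right. Let $\Lambda$ be the set of links at which swaps occur. Statements 2 and 3 are immediate.

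Let $\tau_\ell$ be the time of the first swap at link $\ell$. Color an interior point $p$ of a run $-$ if $\tau_{p-1}<\tau_p$, and $+$ otherwise. Color the other points arbitrarily.

Suppose that $[i,j]$ lies in a run and its interior has color $-$. Then $\tau_i<\dots<\tau_{j-1}$. Let $x$ be the rightmost position held by a token numbered at most $i$. Initially $x=i$. The value $x$ never decreases, because a token that moves left is replaced by a smaller one.

Just before time $\tau_\ell$, for $i\le\ell<j$, we have $x\ge\ell$ by induction. Also $x\le\ell$, since nothing has crossed link $\ell$. The swap therefore makes $x=\ell+1$. At the end, some $i'\le i$ has $\sigma(i')\ge j$, and Lemma 1 gives $c_{ij}\le\operatorname{cost}(\sigma)$. An interior of color $+$ is symmetric. Lemma 2 now gives Statement 1.

By Statement 2, the links of $\Lambda$ connect the $\rho$-cycle of $i$ to that of $\rho^{-1}\sigma(i)$. This proves the last assertion. □

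The next lemma shows that a safe link can always be added for free.

**Lemma 5.** *Let $\ell\notin\Lambda$ be safe. Obtain $\chi'$ from $\chi$ by coloring $\ell$ opposite to $\ell-1$, and $\ell+1$ opposite to $\ell+2$. Then*
$$\operatorname{cost}(\sigma_{\Lambda\cup\{\ell\},\chi'})\le\operatorname{cost}(\sigma_{\Lambda,\chi}).$$

*Proof.* We use Lemma 2. Let $[i,j]$ lie in a run of $\Lambda\cup\{\ell\}$ and have a monochromatic interior under $\chi'$.

Case 1: The interval does not contain link $\ell$. Then it lies in a run of $\Lambda$, and no interior point was recolored. Its condition held before.

Case 2: The interval contains link $\ell$. Its interior cannot contain both $\ell-1$ and $\ell$, or both $\ell+1$ and $\ell+2$. Hence $[i,j]\subseteq[\ell-1,\ell+2]$. By safety and Lemma 1(2), both $c_{ij}$ and $c_{ji}$ are at most $c_D$. □

## 4 Upper Bound on the Number of Critical Links

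A critical link will correspond to a place where a random walk nearly touches a barrier that it never crosses. The barrier is controlled by the adversary, so we need an estimate that is uniform over all barriers.

**Lemma 6.** *There is an absolute constant $\varepsilon_1>0$ with the following property. Let $\xi_1,\dots,\xi_M$ be independent fair bits. Let $h:\{0,\dots,M\}\to\mathbb Z\cup\{+\infty\}$ be any function that is not identically $+\infty$. Put*
$$H_m=\xi_1+\dots+\xi_m+h(m),\qquad \mu=\min_m H_m,\qquad A=\{m:H_m\le\mu+2\}.$$
*Then $\mathbb E\,e^{\varepsilon_1|A|}\le7$.*

*Proof.* We change a few ones to zeros just before some points of $A$. The changed places can almost be recovered from the new walk, and this limits how many choices there were.

**Blocks.** A *block* is an interval $(m,m']$ of length at least $24$, with $m,m'\in A$, that either has length at most $48$ or has no point of $A$ strictly between $m$ and $m'$. It is *heavy* if at least half of its bits are ones. Let $Y$ be the largest number of disjoint heavy blocks. Define $Y'$ likewise with zeros in place of ones. We claim that

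$$|A|\le24(Y+Y'+1).\tag{1}$$

Start at the first point $x$ of $A$, and let $m'$ be the first point of $A$ with $m'\ge x+24$. If $m'\le x+48$, take the block $(x,m']$. Otherwise take $(m,m']$, where $m$ is the predecessor of $m'$ in $A$. Continue from $m'$ for as long as possible. Each step passes at most $24$ points of $A$, and at most $24$ remain at the end. This proves (1).

Reversing and complementing the bits, and replacing $h(m)$ by $h(M-m)-m$, reflects $A$ and exchanges $Y$ with $Y'$. It therefore suffices to bound $Y$ uniformly in $h$.

**Changing a heavy block.** The *scales* are $24,32,48,64,96,\dots$, that is, the numbers $24\cdot2^a$ and $32\cdot2^a$ for $a\ge 0$. Consecutive scales have ratio at most $3/2$, and their reciprocals sum to $7/48$.

For a heavy block $(m,m']$, let $z(G)$ count the ones in $(m'-G,m']$. The largest scale $G\le m'-m$ satisfies
$$z(G)\ge G-(m'-m)/2\ge G/4 .$$

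Draw $\theta$ uniformly from $[1/8,1/4]$, and take the smallest scale $G$ with $z(G)\ge\theta G$. The window $(m'-G,m']$ lies in the block and has at least $G/8\ge3$ ones. Change three of these ones, chosen uniformly, to zeros. A given triple is chosen with probability at most $(24/G)^3$.

For every $\xi$, fix a family of $Y$ disjoint heavy blocks. For $q\ge1$, choose $q$ of them and change each independently. Call the resulting bits $\xi'$ and the resulting walk $H'$. Summed over all $\xi$ and all choices of $q$ blocks, the total probability of all outcomes is $\sum_\xi\binom{Y(\xi)}q$. We bound the part of this sum that ends at a fixed $\xi'$.

**Recovering the right ends.** We have $\mu-3q\le\min H'\le\mu-3q+2$. Thus $\xi'$ leaves three possibilities for $\mu$.

Given $\mu$, let $\tau_j$ be the first $m$ with $H'_m<\mu-3(j-1)$. This inequality fails up to and including the left end of the $j$th chosen block, and it holds at the right end. So $\tau_j$ lies in that block. Moreover $H_{\tau_j}\le H'_{\tau_j}+3j\le\mu+2$, so $\tau_j\in A$. By the definition of a block, there are at most $48$ possibilities for its right end.

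**Recovering the changes.** Fix a possible right end $m'$, and let $z'(G)$ count the ones of $\xi'$ in $(m'-G,m']$. Call a scale $G\le m'$ *admissible* if
$$z'(G)\ge\theta G-3\quad\text{and}\quad z'(G')<\theta G'\ \text{ for all scales }G'<G .$$
The scale that was used is admissible. Every admissible scale except the largest satisfies $\theta G-3\le z'(G)<\theta G$. For a given $G$, this has probability at most $24/G$ over $\theta$. Hence the expected number of admissible scales is at most $1+24\cdot7/48<5$.

At scale $G$ there are at most $G^3/6$ triples, each of probability at most $(24/G)^3$. The right ends and the triples determine both $\xi$ and the chosen blocks. The values of $\theta$ are independent, so the total probability ending at $\xi'$ is at most $3D^q$, where $D=48\cdot5\cdot24^3/6$.

Summing over $\xi'$ gives $\mathbb E\binom Yq\le3D^q$. Therefore $\mathbb E(1+\frac1{2D})^Y\le6$, and the same holds for $Y'$. Choose $\varepsilon_1$ with $e^{48\varepsilon_1}=1+\frac1{2D}$. By (1) and the Cauchy–Schwarz inequality, $\mathbb E\,e^{\varepsilon_1|A|}\le6e^{24\varepsilon_1}\le7$. □

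We use the following case of Finner's inequality [7]. If nonnegative functions $F_j$ depend on a family of independent variables, and each variable affects at most two of them, then
$$\mathbb E\prod_jF_j\le\prod_j(\mathbb E F_j^2)^{1/2}.$$

From now on, let $W(x)=\int_{-\infty}^x\max_i p_i$ and $\varepsilon=\varepsilon_1/16$.

**Lemma 7.** *In Noisy GG-BTSP, $\mathbb E\,e^{\varepsilon r}\le n^2e^{4\phi}$.*

*Proof.* Let $r^+$ count the indices $i\le n-3$ with $c_{i,i+3}>c_D$, and let $r^-$ count those with $c_{i+3,i}>c_D$. Then $r\le r^++r^-+2$. Reflecting the line and exchanging $f$ with $g$ exchanges $r^+$ with $r^-$, so we consider $r^+$. Since $c^-_{i,i+3}\le c^-_{ii}\le c_D$, every index counted by $r^+$ has $c^+_{i,i+3}>c_D$.

**Fixing the barrier.** Fix cities $u,v$, condition on $\beta_v$, and put $B=c(\alpha_u,\beta_v)$. The thresholds
$$t_i=\sup\{x:c^+(\alpha_i,x)\le B\}$$
are now fixed. We ignore indices with $t_i=\infty$. Let $N(x)$ be the number of $\beta$-values at most $x$.

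If $N(t_i)\ge i$ for every $i$, let $R_{uv}$ be the number of indices with $N(t_i)\le i+2$. Otherwise let $R_{uv}=0$. For some pair $u,v$ we have $B=c_D$. For that pair $b_i\le t_i$ for all $i$, while $b_{i+3}>t_i$ for every index counted by $r^+$. Hence

$$r^+\le\max_{u,v}R_{uv}.\tag{2}$$

**Reducing the noise to coins.** Partition the line into the *cells* $\{x:j/2\le W(x)<(j+1)/2\}$. There are at most $2\phi+1\le3\phi$ of them.

For $i\ne v$, let $Q_i$ be the quantile function of $\beta_i$. Generate $\beta_i$ by drawing $U_i$ uniformly from $(0,1/2)$ and then choosing between the *sites* $Q_i(U_i)$ and $Q_i(U_i+1/2)$ with a fair coin. The density $p_i$ has mass $1/2$ between these sites, so they lie in different cells.

Condition on all the $U_i$. Within one cell, the sites are occupied independently with probability $1/2$. Each coin affects two cells.

**One cell.** Consider a cell containing a threshold. Let $\xi_1,\dots,\xi_M$ indicate which of its sites are occupied, from left to right. For $t_i$ in the cell, let $m(i)$ be the number of its sites that are at most $t_i$. Put
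$$h(m)=\min\{\mathbf 1[\beta_v\le t_i]-i:\ t_i\text{ is in the cell and }m(i)=m\},$$
with $\min\emptyset=+\infty$. Define $H$, $\mu$ and $A$ as in Lemma 6. The set $A$ depends only on the coins affecting this cell.

Let $N_0$ count the values other than $\beta_v$ in earlier cells. Then $N_0+H_m$ is the minimum of $N(t_i)-i$ over the thresholds in the cell with $m(i)=m$.

Suppose that $R_{uv}>0$. Then $N_0+\mu\ge0$. Every counted index $i$ in the cell has $N_0+H_{m(i)}\le2$, and so $m(i)\in A$. For fixed $m(i)$, the number $N(t_i)$ takes at most two consecutive values, and a counted index satisfies $N(t_i)-2\le i\le N(t_i)$. Thus the cell contributes at most $4|A|$ to $R_{uv}$.

**All cells.** Apply Finner's inequality to the functions $e^{\varepsilon_1|A|/2}$, one for each cell containing a threshold. With Lemma 6, this gives $\mathbb E\,e^{\varepsilon_1R_{uv}/8}\le7^{3\phi/2}$. By (2), $\mathbb E\,e^{2\varepsilon r^+}\le n^2\,7^{3\phi/2}$, and the same holds for $r^-$. By Cauchy–Schwarz,
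$$\mathbb E\,e^{\varepsilon r}\le e^{2\varepsilon}n^2\,7^{3\phi/2}\le n^2e^{4\phi}.\qquad\square$$

In particular, $r\le(4\phi+2\ln n+t)/\varepsilon$ with probability at least $1-e^{-t}$.

## 5 Upper Bound on the Number of Components

Lemma 7 controls only a small exponential moment of $r$. This is too weak to pay for trying all subsets of the critical links. However, we only need subsets of size $k-1$, and $k$ is much better behaved.

An *$s$-set* is a nonempty $\rho$-invariant subset of $[n]$ that is a union of at most $s$ intervals. Let $X_s$ be the largest number of pairwise disjoint $s$-sets. Every component either is an $s$-set or contains more than $s$ segments. Therefore

$$k\le X_s+(r+1)/s.\tag{3}$$

The next proof counts certificates, in the manner of the witness arguments used for smoothed Pareto sets [11]. The difficulty here is that redrawing one $\beta$-value shifts many ranks.

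**Lemma 8.** *For every integer $s\ge1$ and every $\lambda\ge1$, there is a constant $C=C(s,\lambda)$ such that $\mathbb E\,\lambda^{X_s}\le e^{C\phi}$ in Noisy GG-BTSP.*

*Proof.* Replace each $\beta_i$ by $W(\beta_i)$. The new variables have densities at most $1$ on $[0,\phi]$, and $\rho$ is almost surely unchanged. Put
$$D=(8s+9)^s\,4^{s(s+1)},\qquad\delta=\frac1{4sD}.$$

Call an $s$-set *narrow* if it can be partitioned into at most $s$ intervals $[i,j]$, each with $b_j-b_i\le\delta$. In a disjoint family of $s$-sets, at most $\phi/\delta$ are not narrow. So $X_s\le X'+\phi/\delta$, where $X'$ is the largest number of disjoint narrow $s$-sets. We bound $\Pr[X'\ge q]$ for $q\ge1$.

**Certificates.** A *certificate* is a list of $q$ disjoint subsets of $[n]$, with the following data for each subset $Z$:

- a partition of $Z$ into at most $s$ intervals, and a rooted tree on these intervals;
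- for each interval $J$, a prescribed rank $z(J)\in J$;
- for each interval $J$, a city $a(J)\in Z$, called its *anchor*.

The anchors must be distinct, and $a(J)$ must belong to the parent of $J$ unless $J$ is the root. The other cities of the $q$ subsets are *followers*.

A vector $\beta$ with distinct coordinates *fits* the certificate if three conditions hold. Each $a(J)$ has rank $z(J)$. The values of the root anchors increase along the list. The value of each follower is within $\delta$ of the value of an anchor in the same subset.

If $X'\ge q$, then $\beta$ fits some certificate. To see this, take a narrow set and draw an arc $J\to J'$ between its intervals whenever $\rho(J)$ meets $J'$. Choose a root and keep only the intervals reachable from it. Their union is mapped into itself by $\rho$, so it is still invariant. Take a spanning tree directed away from the root. Its arcs supply the nonroot anchors, and any city whose rank lies in the root serves as the root anchor. Narrowness gives the condition on followers. Finally, order the $q$ sets by the values of their root anchors.

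**The probability of one certificate.** Consider a certificate with $L$ followers. Let $K$ consist of its followers and root anchors, so that $|K|=q+L$. Let
$$\Delta=\{y:0\le y_1<\dots<y_q\le\phi\}.$$
Call a pair $(\gamma,y)\in[0,\phi]^n\times\Delta$ *compatible* with the certificate if some fitting vector agrees with $\gamma$ outside $K$ and has root anchor values $y$.

Condition on the coordinates outside $K$, and integrate over those in $K$. All densities are at most $1$. Once the anchor values are fixed, each follower ranges over a set of measure at most $2s\delta$. Hence

$$\Pr[\beta\text{ fits}]\le(2s\delta)^L\int_\Delta\Pr[(\gamma,y)\text{ is compatible}]\,dy,\tag{4}$$

where $\gamma$ has the distribution of $\beta$.

**Counting compatible certificates.** We claim that a fixed pair $(\gamma,y)$ is compatible with at most $D^{q+L}$ certificates having $L$ followers. For each such certificate, choose a fitting vector $\beta$ that witnesses compatibility. We encode the certificate in two parts.

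First we record its *shape*. List the points of the subsets interval by interval, with the root first in each subset. There are at most $sq+L\le s(q+L)$ points. For each point, record whether it starts a subset, whether it starts an interval, and whether it is a prescribed rank. Also record which interval of its subset it anchors, if any. With a padding symbol, this is a word of length $s(q+L)$ over $8s+9$ letters. The shape determines everything except the locations of the intervals in $[n]$.

Next we locate the intervals in order of depth. Suppose that we know the anchor values of all intervals at the current depth. For the roots, these values are $y$. The rank in $\beta$ of such a value $x$ is
$$|\{i:\gamma_i\le x\}|-|\{i\in K:\gamma_i\le x\}|+|\{i\in K:\beta_i\le x\}|.$$
The first term is known. Each of the other two is nondecreasing in $x$, takes values in $\{0,\dots,q+L\}$, and is needed at no more than $sq$ known values of $x$. So each can be specified in at most $2^{(s+1)(q+L)}$ ways.

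The ranks and the shape locate the intervals at this depth. They therefore identify the anchors of their children. These anchors are outside $K$, so their values can be read from $\gamma$, and we continue. There are at most $s$ depths, which proves the claim.

Now sum (4) over all certificates. Since $\Delta$ has volume $\phi^q/q!$,
$$\Pr[X'\ge q]\le\frac{\phi^q}{q!}\sum_{L\ge0}(2s\delta)^LD^{q+L}=\frac{2(D\phi)^q}{q!}.$$
Thus $\mathbb E\,\lambda^{X_s}\le2\lambda^{\phi/\delta}e^{\lambda D\phi}$. The lemma follows because $\phi\ge1$. □

## 6 Exact Algorithm for GG-BTSP

By Lemma 5, the safe links can be postponed to the end. The algorithm first searches for the best way to join the components using critical links alone.

---

**Algorithm 1** Exact-BTSP

1. Sort the coordinates. Compute $\rho$ and $c_D$, and classify the links as safe or critical.
2. Find a maximal forest $F$ of safe links in $\mathcal X$, and label the $k$ components.
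3. A *candidate* consists of a set $T$ of $k-1$ critical links that connects the components, together with a coloring $\chi$ of the interior points of its runs. Find a candidate minimizing $\operatorname{cost}(\sigma_{T,\chi})$. Color the remaining points arbitrarily.
4. For each link $\ell\in F$,

   (a) color $\ell$ opposite to $\ell-1$, and $\ell+1$ opposite to $\ell+2$;

   (b) add $\ell$ to $T$.
5. Output $\sigma_{T,\chi}$.

---

**Theorem 1.** *On every instance of GG-BTSP, Exact-BTSP outputs an optimal tour in time*
$$O\Big(n\log n+\binom r{k-1}4^k\Big).$$

*Proof.* Apply Lemma 4 to an optimal tour, obtaining $\Lambda$ and $\chi$. Since $\Lambda$ contains a spanning tree of $\mathcal X$, its critical links connect the components. Choose $k-1$ of them that still do so. By Lemma 2, this gives a candidate of cost at most $c_{\rm OPT}$.

By Lemma 5, Step 4 does not increase the cost. Afterwards $T$ is a spanning tree of $\mathcal X$, so the output is a tour by Lemma 3. It is therefore optimal.

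All steps other than Step 3 take linear time after sorting. Step 3 considers $\binom r{k-1}$ link sets, each with at most $2^k$ colorings. Connectivity can be tested in $O(k)$ time. The cost is the maximum of $c_D$ and the costs of $O(k)$ steps, so it also takes $O(k)$ time. □

**Theorem 2.** *On Noisy GG-BTSP with sharpness $\phi$, the expected running time of Exact-BTSP is $O(n\log n)+2^{O(\phi)}$. The implied constants are absolute.*

*Proof.* Put $\lambda=8/\varepsilon$ and $s=\lceil8\ln(4\lambda)/\varepsilon\rceil$. For every $j$ we have $\binom rj\le\lambda^j(1+1/\lambda)^r$. Together with (3), this gives
$$\binom r{k-1}4^k\le(4\lambda)^ke^{r/\lambda}\le(4\lambda)^{X_s+1}e^{\varepsilon r/4}.$$
By Hölder's inequality and Lemmas 7 and 8, the expectation of the right side is at most
$$4\lambda\,\big(\mathbb E(4\lambda)^{2X_s}\big)^{1/2}\big(\mathbb E\,e^{\varepsilon r}\big)^{1/4}\le\sqrt n\,e^{O(\phi)}\le n+e^{O(\phi)}.$$
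Now apply Theorem 1. □

## 7 Dependence on the Sharpness

Step 3 is itself a small traveling salesman problem, so any faster exact algorithm can replace the enumeration.

**Lemma 9.** *Step 3 reduces, in time $O(n)+r^{O(1)}$, to an asymmetric bottleneck TSP on at most $2r$ cities.*

*Proof.* Let $P$ be the set of endpoints of critical links. Every component meets $P$. Let $\rho'$ be a permutation of $P$ whose cycles are the intersections of the components with $P$.

Allow a pair $(i,j)$ of points of $P$ if they lie in the same run of the set of critical links. Give it cost $\max\{c_{ij},c_D\}$. We seek a cheapest permutation $\sigma$ of $P$ that uses allowed pairs and makes $(\rho')^{-1}\sigma$ a single cycle. This is a bottleneck TSP on $P$.

By the proof of Lemma 3, every candidate gives such a permutation of the same cost. Conversely, extend such a permutation by the identity and apply Lemma 4. Only tokens in $P$ move, so this takes time $r^{O(1)}$. The resulting links are critical by Lemma 4(3), and they connect the components by Lemma 4(2). By Lemma 2, they contain a candidate of no greater cost. □

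**Theorem 3.** *Suppose that, for every $\eta>0$, Hamiltonicity of $m$-vertex digraphs can be decided in time $O(2^{\eta m})$. Then, for every $\delta>0$, Noisy GG-BTSP can be solved in expected time $O(n\log n+2^{\delta\phi})$. If the hypothesis holds with bounded-error randomization, then so does the conclusion.*

*Proof.* A bottleneck TSP on $m$ cities is solved by polynomially many Hamiltonicity tests on at most $m$ vertices. Randomized tests need only $O(\log m)$ repetitions each. By Lemma 9, Step 3 then takes time $O(n+e^{\eta r})$ for any fixed $\eta>0$. For $\eta\le\varepsilon/4$, Lemma 7 and Jensen's inequality give
$$\mathbb E\,e^{\eta r}\le(n^2e^{4\phi})^{\eta/\varepsilon}\le n+e^{8\eta\phi/\varepsilon}.$$
Take $\eta$ sufficiently small. □

For the last theorem, an algorithm accesses the real input by reading binary digits and by comparing coordinates or distances.

**Theorem 4.** *Fix $0<\delta\le1$ and $f=g=1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm solves Noisy GG-BTSP in polynomial expected time on all inputs with $\phi\le n^\delta$.*

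*Proof.* GG-BTSP is NP-hard for $f=g=1$ [13]. Take an instance with $m$ cities and integer coordinates in $[0,Z]$, where $Z\ge1$. Put $n=\lceil(m+1)^{1/\delta}\rceil$.

Replace city $(\alpha_1,\beta_1)$ by the city $(3Z,\beta_1)$, then $n-m-1$ copies of $(3Z,3Z)$, and the city $(\alpha_1,3Z)$. A move between $3Z$ and an original coordinate costs at least $2Z$. So an optimal tour visits the new cities consecutively in this order, and it yields an optimal tour of the original instance.

Add independent uniform noise from $[0,1/4]$ to each $\beta$-value. There are at most $m+1$ distinct densities, so $\phi\le m+1\le n^\delta$. The cost of every tour was an integer and changes by at most $1/4$. Hence an optimal noisy tour is optimal without the noise.

Generate the digits of the noise on demand. In polynomial expected time, enough digits are drawn to settle all comparisons among coordinates and among distances. The assumed algorithm would thus solve an NP-hard problem in polynomial expected time. □

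## References

[1] R. Beier and B. Vöcking, *Typical Properties of Winners and Losers in Discrete Optimization*, SIAM Journal on Computing, 35 (2006), pp. 855–881.

[2] V. Y. Burdyuk and V. N. Trofimov, *Generalization of the Results of Gilmore and Gomory on the Solution of the Traveling Salesman Problem*, Engineering Cybernetics, 14 (1976), pp. 12–18.

[3] R. E. Burkard and W. Sandholzer, *Efficiently Solvable Special Cases of Bottleneck Travelling Salesman Problems*, Discrete Applied Mathematics, 32 (1991), pp. 61–76.

[4] A. Björner and F. Brenti, *Combinatorics of Coxeter Groups*, Springer, 2005. (The swapping argument in Lemma 4 is an instance of the subword property of the Bruhat order, treated in Chapter 2.)

[5] A. Coja-Oghlan, S. O. Krumke, and T. Nierhoff, *A Heuristic for the Stacker Crane Problem on Trees Which Is Almost Surely Exact*, Journal of Algorithms, 61 (2006), pp. 1–19.

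[6] V. G. Deĭneko, D. Shabtay, and G. Steiner, *On the Asymptotic Behavior of Subtour-Patching Heuristics in Solving the TSP on Permuted Monge Matrices*, Journal of Heuristics, 17 (2011), pp. 61–96.

[7] H. Finner, *A Generalization of Hölder's Inequality and Some Probability Inequalities*, Annals of Probability, 20 (1992), pp. 1893–1901.

[8] P. C. Gilmore and R. E. Gomory, *Sequencing a One State-Variable Machine: A Solvable Case of the Traveling Salesman Problem*, Operations Research, 12 (1964), pp. 655–679.

[9] P. C. Gilmore, E. L. Lawler, and D. B. Shmoys, *Well-Solved Special Cases*, in The Traveling Salesman Problem, Wiley, 1985, pp. 87–143.

[10] M.-Y. Kao and M. Sanghi, *An Approximation Algorithm for a Bottleneck Traveling Salesman Problem*, Journal of Discrete Algorithms, 7 (2009), pp. 315–326.

[11] A. Moitra and R. O'Donnell, *Pareto Optimal Solutions for Smoothed Analysts*, SIAM Journal on Computing, 41 (2012), pp. 1266–1284.

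[12] D. A. Spielman and S.-H. Teng, *Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time*, Journal of the ACM, 51 (2004), pp. 385–463.

[13] G. L. Vairaktarakis, *On Gilmore-Gomory's Open Question for the Bottleneck TSP*, Operations Research Letters, 31 (2003), pp. 483–491.

[14] *A Subexponential-Time Algorithm for the Traveling Salesperson Problem*, arXiv:2612.27184, 2026.

[15] *A Randomized Subexponential Algorithm for TSP with Arbitrary Real Weights*, arXiv:2612.29550, 2026.

[16] *Exact Asymmetric TSP in Polynomial Expected Time*, arXiv:2612.33861, 2026.
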